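# The price of recursion in linear filtering with power-law noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a known linear system with $N$ state variables, whose noises are linear combinations of independent symmetric sources with a common power-law exponent $\mu$. We compare the tail amplitude of a filter's error with the least amplitude attainable by any linear use of the whole observation record. For $1<\mu<\infty$, an ordinary Kalman filter run with suitable fictitious variances loses at most a factor $C_\mu N^{|1-\mu/2|}$. The bound holds simultaneously for all times up to a finite horizon and all linear functions of the state. It is independent of the horizon, the number of sensors and the time-varying system matrices. Its order in $N$ is optimal among all linear estimates of the state vector, whatever their memory. The variances come from a fixed-point theorem and depend on the entire model, including its future. For stationary systems satisfying the usual Riccati hypotheses, constant variances suffice at large times. For $0<\mu\le1$, we construct time-varying gains with loss at most $9^N$. For $\mu<1$, convergent gains admit no uniform bound, even for stationary systems with two states.

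## 1. Introduction and Motivation

When noises have finite variance, recursion is free. The Kalman filter compresses the observations into $N$ numbers, and no linear treatment of the full record has smaller mean-square error.

With power-law noise, the natural measure of a linear estimator's error is its *scale factor*, the amplitude of its tail. Sornette and Ide [1] proposed the Kalman–Lévy filter to minimize this quantity. It propagates an $N\times N$ tail-covariance matrix and selects each gain by minimizing the trace. In more than one dimension, two obstacles stand between this prescription and a performance guarantee:

- the tail-covariance does not determine the scale factors of linear combinations of the errors;
- a gain that is best now may discard information that is needed later.

A fixed percentage lost in each assimilation cycle could compound without limit. Our purpose is to determine whether a forecast–analysis filter can avoid this, and how large a loss is unavoidable.

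For every $\mu>0$, we find that the loss can be bounded in terms of $N$ and $\mu$ alone, provided that the model is known in advance. For $1<\mu<\infty$, its worst-case order is exactly

$$N^{|1-\mu/2|},$$

and this order is attained by a Gaussian Kalman filter with modified variances. The corresponding ratio of characteristic error sizes is $N^{|1/\mu-1/2|}$, which is $N^{1/6}$ at $\mu=3/2$.

The closest earlier work falls into three groups.

(i) Minimum-dispersion linear estimation was studied by Stuck [2], Cline and Brockwell [3], Le Breton and Musiela [4] and Rutkowski [5], and recently for stable pairs by Chouity et al. [6]. Applebaum and Blackwood [7] construct a multivariate linear filter for observation noise of infinite variance, and leave its optimality aside. We know of no published uniform comparison between recursive and unrestricted linear estimation for general multivariate systems with power-law noise.

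(ii) At a single time, the relevant tool is Lewis's change of density [8]. It gives a projection of norm at most $N^{|1/\mu-1/2|}$ onto any $N$-dimensional subspace of $L_\mu$. Examples attaining this order go back to Sobczyk [9]. However, the Lewis density changes with the estimation time, so the resulting estimates do not form a recursion. Online Lewis weights [10] handle all prefixes of a static regression problem, at the cost of logarithmic factors.

(iii) For a given stable stationary system, Boyd and Doyle [11] compare peak and mean-square gains using only the state dimension. Our stationary result is in this spirit.

Our main step is to find one density that serves all times, with the same power of $N$ as in Lewis's theorem. We use the density itself as a clock. On this clock, a filter with $N$ states has limited memory, and this limits the total weight needed to control all its errors.

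Section 2 formulates the problem. Section 3 proves the upper bounds for $\mu>1$, and Section 4 examines their optimality. Section 5 treats $\mu\le1$. Two analytic lemmas are proved in the appendices.

## 2. Linear estimators: Principle of Comparison with Power Laws

### 2.1 Formulation of the problem

The state $x_k\in\mathbb R^N$ and the observations $y_k$ satisfy

$$x_0=G_0\omega_0,\qquad x_k=M_kx_{k-1}+G_k\omega_k,\qquad y_k=H_kx_k+G'_k\omega'_k,\qquad 1\le k\le n. \tag{1}$$

The matrices are deterministic and otherwise arbitrary. The vectors $y_k,\omega_k,\omega'_k$ may have any finite dimensions.

We call the scalar components of $\omega_k$ and $\omega'_k$ the *sources of time $k$*, and list all sources as $(\xi_j)_{j\in J}$. They are independent and symmetric. Their amplitudes are absorbed in the matrices, so that $\mathbb P(|\xi_j|>r)\sim r^{-\mu}$. For $a\ne0$, the addition rule for power tails [12] gives

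$$\mathbb P\Big(\Big|\sum_j a_j\xi_j\Big|>r\Big)\sim\|a\|_\mu^\mu\,r^{-\mu},\qquad \|a\|_\mu^\mu=\sum_j|a_j|^\mu .$$

Thus $\|a\|_\mu^\mu$ is the scale factor. For Lévy-stable sources it determines the entire distribution. We identify each linear form in the sources with its coefficient vector $a\in\mathbb R^J$.

Let $\mathcal V_k\subset\mathbb R^J$ be the span of the components of $y_1,\dots,y_k$. The least scale factor with which $c\cdot x_k$ can be linearly estimated is

$$B_k^*(c)=\min_{v\in\mathcal V_k}\|c\cdot x_k-v\|_\mu^\mu . \tag{2}$$

This benchmark has unlimited memory and may use a different estimator for each $k$ and $c$.

A *recursive filter* with gains $K_k$ is defined by

$$\hat x_0=0,\qquad \hat x_k=M_k\hat x_{k-1}+K_k\,(y_k-H_kM_k\hat x_{k-1}). \tag{3}$$

We write $B_k(c)$ for the scale factor of $c\cdot(x_k-\hat x_k)$. The trace criterion of [1] is $\sum_iB_k(e_i)$, where $e_1,\dots,e_N$ is the standard basis.

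We will use the identity

$$c\cdot x_k-u\cdot y_k=c'\cdot x_{k-1}+G_k^T(c-H_k^Tu)\cdot\omega_k-G_k'^Tu\cdot\omega_k',\qquad c'=M_k^T(c-H_k^Tu). \tag{4}$$

Let $\gamma_k(c,u)$ be the scale factor of its last two terms together. Then $B_0=B_0^*$ and

$$B_k^*(c)=\min_u\big[\gamma_k(c,u)+B_{k-1}^*(c')\big],\qquad B_k(c)=\big[\gamma_k(c,u)+B_{k-1}(c')\big]_{u=K_k^Tc}. \tag{5}$$

Constants such as $C_\mu$, $c_\mu$ and $C_p$ are positive and depend only on their subscripts. They may change from one statement to another.

### 2.2 Two elementary examples

The error vectors $(\xi_1,\xi_2)$ and $2^{-1/\mu}(\xi_1+\xi_2,\xi_1-\xi_2)$ both have the identity as their tail-covariance, in the sense of [1]. The sums of their components have scale factors $2$ and $2^{\mu-1}$. For $\mu\ne2$, the tail-covariance therefore cannot be propagated exactly through a general forecast step. All scale factors below are the true ones.

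One might instead run the Gaussian filter with variance one for every source. We call this the *untuned* filter. Take $N=1$, $x_k=\xi_0$ and $y_k=\xi_0+\sqrt n\,\xi_k$. Then

$$B_n(1)=2^{-\mu}(1+n^{1-\mu/2}),\qquad B_n^*(1)\le\min(1,n^{1-\mu/2}).$$

The loss is unbounded for every $\mu\ne2$, so in general the variances must be chosen with care.

## 3. The reweighted Kalman filter

### 3.1 Problem

Assign a fictitious variance $\sigma_j^2>0$ to each source. Compute the gains in (3) by the ordinary Riccati recursion, using a pseudo-inverse if necessary. We seek variances for which this filter is nearly optimal for the criterion (2).

**Theorem 1.** *Let $1<\mu<\infty$. For every model (1), there is a strictly positive probability vector $\nu$ on $J$ such that the Kalman filter with variances $\sigma_j^2=\nu_j^{1-2/\mu}$ satisfies*

$$B_k(c)\le C_\mu N^{|1-\mu/2|}\,B_k^*(c)\qquad\text{for all }k\le n\text{ and all }c\in\mathbb R^N. \tag{6}$$

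We first translate this into a statement about projections. Put $D=\operatorname{diag}(\sigma_j)$ and

$$\mathcal U_k=\mathcal V_k+\{c\cdot x_k:c\in\mathbb R^N\},\qquad \mathcal S_k=D\,\mathcal U_k\cap(D\,\mathcal V_k)^\perp .$$

Let $P_k$ be the Euclidean orthogonal projection onto $\mathcal S_k$. It depends continuously on the variances, because it is the difference of the projections onto $D\mathcal U_k$ and $D\mathcal V_k$.

The Kalman estimate is the linear least-squares estimate for the assigned variances [13]. Its error for $c\cdot x_k$ is therefore

$$D^{-1}P_kDa\qquad\text{for every }a\in c\cdot x_k+\mathcal V_k. \tag{7}$$

For nonnegative weights $w$ and $p<2$, or positive weights and any $p\ge1$, define

$$\|f\|_{p,w}=\Big(\sum_jw_j^{1-p/2}|f_j|^p\Big)^{1/p}.$$

When $w>0$, this is the norm of $f/\sqrt w$ in $L_p(w)$. With the variances of Theorem 1, we have $\|Da\|_{\mu,\nu}=\|a\|_\mu$. Taking $a$ in (7) to be the optimal error in (2), we see that it suffices to prove

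$$\|P_kf\|_{\mu,\nu}\le C_\mu N^{|1/\mu-1/2|}\|f\|_{\mu,\nu}\qquad\text{for all }k,f. \tag{8}$$

Write $\mathbf 1_{\le k}$ and $\mathbf 1_{>k}$ for the coordinate projections onto the sources of the indicated times. Equation (1) gives

$$\mathcal U_{k+1}\subset\mathcal U_k\oplus\operatorname{span}\{\text{sources of time }k+1\}.$$

Since $\mathcal V_k\subset\mathcal V_{k+1}$, the same inclusion holds with $\mathcal S$ in place of $\mathcal U$. Consequently the orthogonal projections $R_k=P_k+\mathbf 1_{>k}$ satisfy

$$R_0\succeq R_1\succeq\dots\succeq R_n,\qquad \mathbf 1_{\le k}R_k=P_k,\qquad \operatorname{tr}P_k\le N. \tag{9}$$

These are the only features of the dynamics that the proof uses.

### 3.2 Solution

The case $\mu=2$ is classical. Otherwise, set

$$\mu'=\frac{\mu}{\mu-1},\qquad p=\frac{1+\min(\mu,\mu')}2,\qquad \delta=\frac1p-\frac12 .$$

Then $1<p<\min(\mu,\mu')<2$ and $0<\delta<1/2$. The quantity $\|f\|_{p,w}^p$ is increasing and concave in $w$, and

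$$\|f\|_{p,tw}=t^\delta\|f\|_{p,w}.$$

The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *Let $R_0\succeq\dots\succeq R_n$ be orthogonal projections on $\mathbb R^J$, and let $X$ be a matrix of Euclidean operator norm at most one. There are weights $w\ge0$ with $\sum_jw_j\le\operatorname{tr}X^TX$ such that*

$$\|XR_kf\|_2\le C_p\|f\|_{p,w}\qquad\text{for all }k,f.$$

**Lemma 2.** *Let $P$ be an orthogonal projection on $\ell_2$ of a finite or countable set with positive weights $\nu$. Suppose that for each $\tau>0$ there is a set $E$ with $\nu(E)\le\tau$ and*

$$\|\mathbf 1_{E^c}Pf\|_2\le A\,\tau^{-\delta}\|f\|_{p,\nu}\qquad\text{for all finitely supported }f.$$

*Then the operator norm of $P$ for $\|\cdot\|_{\mu,\nu}$ is at most $C_\mu A^{|1/\mu-1/2|/\delta}$.*

The central estimate controls the part of the error that comes from old sources. Let $\nu[l,k]$ denote the total weight of the sources of times $l,\dots,k$.

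**Proposition 3.** *Assume (9), and let $\nu$ be any strictly positive probability vector on $J$. There are weights $w\ge0$ with $\sum_jw_j\le2N$ such that*

$$\nu[l,k]^\delta\,\|\mathbf 1_{\le l}P_kf\|_2\le C_p\|f\|_{p,w}\qquad\text{for all }l\le k\text{ and all }f. \tag{10}$$

*Proof.* **Step 1: the clock.** Put $t_k=\nu[0,k]$ and $t_{-1}=0$. Place each source $j$ of time $l$ at the position $s_j=t_{l-1}\in[0,1)$. A source has time at most $k$ exactly when $s_j<t_k$.

Consider the dyadic intervals $\Delta=[bh,(b+1)h)$, where $h$ is a power of two, $b\ge0$ is an integer and $(b+3)h\le1$. Let $\mathbf 1_\Delta$ project onto the sources placed in $\Delta$. Let $k(\Delta)$ be the least $k$ with $t_k\ge(b+3)h$.

Apply Lemma 1 to $X_\Delta=\mathbf 1_\Delta R_{k(\Delta)}$. It gives weights $w^\Delta$ of total mass at most

$$g_\Delta=\operatorname{tr}(\mathbf 1_\Delta R_{k(\Delta)}).$$

Define $w=\sum_\Delta|\Delta|\,w^\Delta$.

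**Step 2: the total weight.** For $x\in[0,1)$, let $\kappa(x)$ be the least $k$ with $t_k>x$. Suppose that $x$ belongs to $\Delta^+=[(b+2)h,(b+3)h)$. Then $\kappa(x)\le k(\Delta)$, and every source in $\Delta$ has time at most $\kappa(x)$. By (9),

$$g_\Delta\le\operatorname{tr}(\mathbf 1_\Delta R_{\kappa(x)})=\operatorname{tr}(\mathbf 1_\Delta P_{\kappa(x)}).$$

If $s_j\in\Delta$ and $x\in\Delta^+$, then $h<x-s_j<3h$. For given $j$ and $x$, at most two intervals $\Delta$ qualify. Hence

$$\sum_jw_j\le\sum_\Delta|\Delta|\,g_\Delta\le\int_0^1\sum_{\Delta:\,x\in\Delta^+}\operatorname{tr}(\mathbf 1_\Delta P_{\kappa(x)})\,dx\le2\int_0^1\operatorname{tr}P_{\kappa(x)}\,dx\le2N .$$

**Step 3: the old sources.** Fix $l\le k$ with $\nu[l,k]>0$. A source of time at most $l$ satisfies $t_k-s_j\ge\nu[l,k]$. Assign to it the dyadic length $h$ for which

$$3h\le t_k-s_j<6h,$$

and the interval $\Delta\ni s_j$ of that length. Then $h>\nu[l,k]/6$ and $(b+3)h\le t_k$, so $k(\Delta)\le k$. At most four intervals of each length occur.

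For each such interval, (9) gives $\mathbf 1_\Delta P_k=X_\Delta R_k$. Therefore

$$\|\mathbf 1_\Delta P_kf\|_2\le C_p\|f\|_{p,w^\Delta}\le C_p\,h^{-\delta}\|f\|_{p,w}.$$

Summing the squares yields

$$\|\mathbf 1_{\le l}P_kf\|_2^2\le4C_p^2\,\|f\|_{p,w}^2\sum_{h>\nu[l,k]/6}h^{-2\delta}.$$

The last sum is geometric, and (10) follows. ∎

*Proof of Theorem 1.* Three sets of weights must now agree: those defining the filter, those defining the clock, and those on the right of (10). Let

$$\mathcal P=\Big\{\nu:\ \sum_j\nu_j=1,\quad \nu_j\ge\frac1{2|J|}\Big\}.$$

For $\nu\in\mathcal P$, let $P_k^\nu$ be the projections for the variances $\nu_j^{1-2/\mu}$. With $C_p$ as in (10), define $\Gamma(\nu)$ to be the set of $\nu'\in\mathcal P$ such that

$$\nu[l,k]^\delta\,\|\mathbf 1_{\le l}P_k^\nu f\|_2\le C_p(4N)^\delta\|f\|_{p,\nu'}\qquad\text{for all }l\le k\text{ and all }f. \tag{11}$$

This set is nonempty. Indeed, take $w$ from Proposition 3 and choose a probability vector with

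$$\nu_j'\ge\frac1{2|J|}+\frac{w_j}{4N}.$$

The set is convex, by concavity of $\|f\|_{p,\nu'}^p$. The graph of $\Gamma$ is closed, because both sides of (11) are continuous. Kakutani's theorem [14] gives $\nu\in\Gamma(\nu)$.

Fix $k$ and $\tau>0$. Let $l$ be the largest index with $\nu[l,k]>\tau$, and let $E$ consist of the sources of times $l+1,\dots,k$. If there is no such index, take all sources of time at most $k$. In both cases $\nu(E)\le\tau$. Since $P_kf$ vanishes on sources later than $k$, inequality (11) verifies the hypothesis of Lemma 2 with $A=C_p(4N)^\delta$. This proves (8), and hence (6). ∎

### 3.3 Special case: stationary systems

Call (1) *stationary* if $x_0=0$ and the matrices $M,H,G,G'$ do not depend on time. Call it *regular* if, in addition, $(M,H)$ is detectable, $(M,G)$ is controllable and $G'$ has full row rank. Let $m$ be the number of sources per step.

**Theorem 2.** *Let $1<\mu<\infty$, and consider a regular stationary model.*

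*(a) There are time-independent variances whose Kalman filter satisfies*

$$B_k(c)\le C_\mu N^{|1-\mu/2|}B_k^*(c)$$

*for all sufficiently large $k$ and all $c$.*

*(b) The untuned Kalman filter satisfies the same bound with $mN$ in place of $N$.*

The time from which these bounds hold may depend on the model. Part (b) needs no fixed point. It bounds the steady-state improvement that any linear filter can make over the Gaussian one, a quantity explored numerically for $N=1$ in [1].

*Proof.* Let $\pi$ be a positive probability vector on $\{1,\dots,m\}$, and give channel $i$ the variance $\pi_i^{1-2/\mu}$. At time $k$, index the sources by their lag $t\ge0$ and channel $i$, padding with zeros for $t\ge k$.

Let $Y_k$ map $c$ to $D$ times the Kalman error for $c\cdot x_k$. Its range is $\mathcal S_k$. Under our hypotheses the gains converge to a stabilizing gain [13]. The entries of $Y_k$ therefore converge, and they decay exponentially in the lag, uniformly in $k$. Thus $Y_k\to Y$ in $\ell_1$.

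The map $Y$ is injective. Indeed, if $Yc=0$, every observation weight $u$ in (4) vanishes because $G'$ has full row rank. Then $G^T(M^T)^tc=0$ for all $t$, and controllability gives $c=0$. It follows that

$$P_k=Y_k(Y_k^TY_k)^{-1}Y_k^T\longrightarrow P^\pi=Y(Y^TY)^{-1}Y^T$$

in operator norm on every $\ell_r$, $1\le r\le\infty$. The limit is continuous in $\pi$, as is the stabilizing Riccati solution.

Apply Proposition 3 on the horizon $n$, giving weight $\pi_i/n$ to each source in channel $i$. Call the resulting weights $w^{(n)}_{l,i}$. Fix an integer $T\ge0$ and a vector $f$ supported on lags at most $t_0$. For $\max(T,t_0)<k\le n$, inequality (10) reads

$$(T+1)^{\delta p}\,\|\mathbf 1_{\mathrm{lag}\ge T}P_kf\|_2^p\le C_p^p\sum_{t,i}\big(n\,w^{(n)}_{k-t,i}\big)^{\delta p}|f_{t,i}|^p .$$

Sum over $k$ and divide by $n$. Since $0<\delta p<1$, Jensen's inequality bounds the resulting coefficient of $|f_{t,i}|^p$ by $C_p^p\big(\sum_lw^{(n)}_{l,i}\big)^{\delta p}$.

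Choose a subsequence of horizons along which these $m$ sums converge. Their limits $\bar w_i$ satisfy $\sum_i\bar w_i\le2N$. Regarding $\bar w$ as a weight independent of the lag, we obtain

$$(T+1)^\delta\,\|\mathbf 1_{\mathrm{lag}\ge T}P^\pi f\|_2\le C_p\|f\|_{p,\bar w} \tag{12}$$

for all $T$ and all finitely supported $f$.

For (a), apply Kakutani's theorem as above, now on the probability vectors with $\pi_i\ge1/(2m)$. It gives a $\pi$ for which the right side of (12) can be replaced by $C_p(4N)^\delta\|f\|_{p,\pi}$.

For (b), take $\pi_i=1/m$. Then $\bar w_i\le2mN\pi_i$, so the right side of (12) is at most $C_p(2mN)^\delta\|f\|_{p,\pi}$.

In both cases each lag has total weight one. Apply Lemma 2 with $E=\{\text{lags}<\lfloor\tau\rfloor\}$. The resulting bound on $P^\pi$, multiplied by two, holds for $P_k$ at all large $k$. Equation (7) completes the proof. ∎

## 4. Quality of the bound

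### 4.1 Comparison with linear filters

**Theorem 3.** *Let $1<\mu<\infty$ and let $N$ be sufficiently large.*

*(a) There is a regular stationary model with $N$ states in which every gain sequence satisfies*

$$\sum_iB_k(e_i)\ge c_\mu N^{|1-\mu/2|}\sum_iB_k^*(e_i)\qquad\text{for every }k\ge2.$$

*(b) There is a regular stationary model with $N$ states, one sensor and $m=2$ that has the following property. At every sufficiently large time $k$, every estimate of the vector $x_k$ that is linear in $y_1,\dots,y_k$ has, in some direction $c$, an error with scale factor greater than $c_\mu N^{|1-\mu/2|}B_k^*(c)$.*

Part (a) concerns the trace criterion of [1] and covers every rule for selecting gains. Part (b) allows unlimited memory. With Theorem 2(b), it shows that for $m=2$ the untuned filter already has the best possible worst-case order in the steady state.

*Proof.* We adapt Sobczyk's construction [9]. The Rudin–Shapiro signs $\eta_\lambda=\pm1$ satisfy [15]

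$$\Big|\sum_{0\le\lambda<r}\eta_\lambda z^\lambda\Big|\le5\sqrt r\qquad(|z|=1).$$

Use these signs for $0\le\lambda\le N/2$, and extend them by $\eta_{N-\lambda}=\eta_\lambda$. The circulant matrix $U$ with these eigenvalues is real, symmetric and orthogonal. Its entries are bounded in absolute value by $C_0/\sqrt N$, for an absolute constant $C_0$.

After a change of sign if necessary, the projection $\Pi=(I+U)/2$ has rank $r\ge N/2$. For $N>C_0^2$ we also have $r<N$. If a matrix $X$ satisfies $\Pi X=X$ and $X\Pi=\Pi$, then $UX=X$ and $\operatorname{tr}X=r$. Hence

$$\operatorname{tr}(XU)\ge\frac N2,\qquad \sum_{i,j}|X_{ij}|\ge\frac{N^{3/2}}{2C_0}. \tag{13}$$

**(a)** Take $M=\Pi/2$, $H=I-\Pi$ and $G'=G$. Choose $G=I$ if $\mu\le2$, and $G=U$ if $\mu>2$. Write $[X]=\sum_{i,j}|X_{ij}|^\mu$. Since $HM=0$,

$$x_k+\sum_{t=1}^{k-1}2^{-t}y_{k-t}=\sum_{t=0}^{k-1}2^{-t}G\omega_{k-t}+\sum_{t=1}^{k-1}2^{-t}G\omega'_{k-t}.$$

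Therefore $\sum_iB_k^*(e_i)\le3[G]$.

In the error of any recursive filter, the coefficient of $\omega_{k-1}$ is $XG/2$, where $X=\Pi(I-K_{k-1}H)$. This matrix satisfies (13), and

$$\sum_iB_k(e_i)\ge2^{-\mu}[XG].$$

If $\mu\le2$, Hölder's inequality gives $[X]\ge(2C_0)^{-\mu}N^{2-\mu/2}$, while $[G]=N$. If $\mu>2$, the diagonal entries alone give $[XU]\ge2^{-\mu}N$, while $[U]\le C_0^\mu N^{2-\mu/2}$. This proves (a).

**(b)** Put $\zeta=e^{2\pi i/N}$ and $\rho=2^{-1/N}$. Let $\Lambda$ be the set of frequencies retained by $\Pi$, and define the real polynomial

$$b(z)=\prod_{\lambda\in\Lambda}(z-\rho\zeta^\lambda)=\sum_{t=0}^rb_tz^t.$$

With scalar sources and $\omega_k=0$ for $k\le0$, consider

$$x_k=(\omega_k,\dots,\omega_{k-N+1}),\qquad y_k=\sum_tb_t\,\omega_{k-t}+\varepsilon\omega_k'.$$

This is a regular stationary model for every $\varepsilon>0$.

Identify sequences indexed by lag with polynomials. A linear estimate of $x_k$ assigns to $c$ observation weights $u(c)$ that are linear in $c$. The error has coefficients

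$$a(c)=c-b\,u(c)\pmod{z^k}$$

on $\omega$, and $-\varepsilon u(c)$ on $\omega'$.

Set $A=N^{|1/\mu-1/2|}/(9C_0)$. Suppose that for every $\varepsilon$ there are arbitrarily large $k$ at which some estimate has scale factor at most $A^\mu B_k^*(c)$ for all $c$. Choose such a $k\ge N$ with $\rho^k\le\varepsilon^2$. Since $B_k^*(c)\le\|c\|_\mu^\mu$,

$$\|a(c)\|_\mu\le A\|c\|_\mu,\qquad \|u(c)\|_\mu\le A\|c\|_\mu/\varepsilon .$$

Define the folding map

$$(\mathcal Fa)_s=\sum_{t\equiv s\ (\mathrm{mod}\ N)}\rho^ta_t,\qquad 0\le s<N.$$

It has norm at most $2$ on $\ell_\mu$. Its restriction $\mathcal F_0$ to polynomials of degree below $N$ has an inverse of norm at most $2$. The discrete Fourier transform of $\mathcal Fa$ is $a(\rho\zeta^\lambda)$. Thus $\Pi\mathcal Fa=0$ exactly when $b$ divides $a$.

The matrix defined by $Z_\varepsilon v=\mathcal F\,a(\mathcal F_0^{-1}v)$ has norm at most $4A$. As $\varepsilon\to0$ with $N$ fixed, it has two further properties.

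- We have $\Pi Z_\varepsilon=\Pi+O(\varepsilon)$. Indeed, reduction modulo $z^k$ discards at most $N$ coefficients, each of size $O(1/\varepsilon)$, and folding multiplies them by at most $\varepsilon^2$.
- We have $Z_\varepsilon(I-\Pi)=O(\varepsilon)$. Indeed, if $\Pi v=0$, then $c=\mathcal F_0^{-1}v$ equals $bu_0$ for some polynomial $u_0$. Hence $B_k^*(c)\le\varepsilon^\mu\|u_0\|_\mu^\mu$, which forces $a(c)=O(\varepsilon)$.

A limit point $Z$ satisfies $\Pi Z=\Pi$ and $Z\Pi=Z$, so (13) applies to $Z^T$. Some column and some row of $Z$ therefore have $\ell_1$ norm at least $\sqrt N/(2C_0)$. The $\ell_\mu$ norm of that column and the $\ell_{\mu'}$ norm of that row are both lower bounds for the operator norm. Hölder's inequality gives

$$\|Z\|_{\ell_\mu\to\ell_\mu}\ge\frac{N^{|1/\mu-1/2|}}{2C_0}>4A,$$

a contradiction. ∎

### 4.2 Comparison with nonlinear filters

A nonlinear filter can exploit detailed knowledge of the noise distributions. If only their means and tail bounds are known, Theorem 1 extends to nonlinear competitors.

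In this subsection the sources may have any independent centered laws, possibly asymmetric and different from one another, such that $\mathbb P(|\xi_j|>r)\le r^{-\mu}$ for all $r>0$. For an estimator $\varphi$ of $c\cdot x_k$, define

$$\mathcal R(\varphi)=\sup_{\text{laws}}\ \sup_{r>0}\ r^\mu\,\mathbb P\big(|c\cdot x_k-\varphi(y_1,\dots,y_k)|>r\big).$$

**Corollary.** *For $1<\mu<2$, the filter of Theorem 1 satisfies*

$$\mathcal R(c\cdot\hat x_k)\le C_\mu N^{1-\mu/2}\inf_\varphi\mathcal R(\varphi)$$

*for all $k$ and $c$, where the infimum is over all measurable estimators.*

*Proof.* In a linear error $\sum_ja_j\xi_j$, truncate each summand at level $r$. The small parts have total second moment at most $\frac2{2-\mu}\|a\|_\mu^\mu r^{2-\mu}$. The large parts have total absolute first moment at most $\mu'\|a\|_\mu^\mu r^{1-\mu}$. Center both sums and apply the Chebyshev and Markov inequalities. This gives $\mathcal R(c\cdot\hat x_k)\le C_\mu B_k(c)$.

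For the lower bound we use rare compensating jumps, as in heavy-tailed mean estimation [16]. By duality there is $\theta\perp\mathcal V_k$, with $\|\theta\|_{\mu'}\le1$, whose pairing with $c\cdot x_k$ is $B_k^*(c)^{1/\mu}$.

Let $\chi_j$ be independent Bernoulli variables with means $\beta_j=|\theta_j|^{\mu'}/2$. With a common choice of sign, put

$$\xi_j=\pm\frac{\theta_j}3\Big(1-\frac{\chi_j}{\beta_j}\Big),$$

and put $\xi_j=0$ when $\theta_j=0$. These variables are centered, and their $L_\mu$ norms are at most $(1+2^{1/\mu'})/3\le1$. They are therefore admissible.

With probability at least $1/2$, all $\chi_j$ vanish. On this event $y_1=\dots=y_k=0$, whereas $c\cdot x_k=\pm B_k^*(c)^{1/\mu}/3$. For one of the two signs, the error of $\varphi$ is then at least $B_k^*(c)^{1/\mu}/3$. Hence $\mathcal R(\varphi)\ge B_k^*(c)/(2\cdot3^\mu)$, and Theorem 1 completes the proof. ∎

## 5. Case $\mu\le1$

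In the univariate problem of [1], averaging ceases to help at $\mu=1$, and one keeps either the forecast or the observation. In several dimensions, crossing this threshold has a further consequence: a good filter for a stationary system may have to keep changing its gain.

**Theorem 4.**

*(a) Let $0<\mu\le1$. Every model (1) admits gains such that $B_k(c)\le9^NB_k^*(c)$ for all $k\le n$ and all $c$.*

*(b) Let $0<\mu<1$ and $A\ge1$. There are a regular stationary model with $N=m=2$ and a direction $c$ such that every convergent gain sequence has $B_k(c)>A\,B_k^*(c)$ for all sufficiently large $k$.*

### 5.1 Solution with time-varying gains

For $\mu\le1$, both $B_k$ and $B_k^*$ are subadditive and absolutely homogeneous of degree $\mu$. We follow $N$ optimal estimators backward in time. One of them is replaced only when it becomes nearly dependent on those that precede it in a fixed order.

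Put $W_i=3\cdot9^{i-1}$.

**Lemma 4.** *Let $V=B_k^*$, and let $z_1,\dots,z_N\in\mathbb R^N$ be arbitrary. There is a basis $q_1,\dots,q_N$ such that the function*

$$\Phi\Big(\sum_i\alpha_iq_i\Big)=\sum_iW_i|\alpha_i|^\mu V(q_i)$$

*satisfies $\Phi\le9^NV$ and $\Phi(z_i)\le W_iV(z_i)$ for every $i$.*

*Proof.* Suppose that $q_1,\dots,q_{i-1}$ have been chosen and that $\Phi\le9^{i-1}V$ on their span $F$. The function $V$ attains its minimum on every coset of $F$, since that minimum is a distance to a subspace of $\mathbb R^J$. Let $d=\min_{f\in F}V(z_i+f)$. There are three cases.

1. If $z_i\in F$, its required bound already holds. Choose any $q_i\notin F$ that minimizes $V$ on its coset.
2. If $z_i\notin F$ and $V(z_i)\le2d$, choose $q_i=z_i$. Then $\Phi(z_i)=W_iV(z_i)$.
3. Otherwise, choose $q_i\in z_i+F$ with $V(q_i)=d<V(z_i)/2$. Then
$$\Phi(z_i)\le W_id+9^{i-1}V(z_i-q_i)\le\Big(\frac{W_i}2+\frac32\,9^{i-1}\Big)V(z_i)=W_iV(z_i).$$

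In each case $V(q_i)\le2\min_{f\in F}V(q_i+f)$. For $z=\alpha q_i+f$ with $f\in F$, it follows that $|\alpha|^\mu V(q_i)\le2V(z)$ and $V(f)\le3V(z)$. Hence

$$\Phi(z)\le(2W_i+3\cdot9^{i-1})V(z)=9^iV(z),$$

which completes the induction. ∎

*Proof of Theorem 4(a).* At time $n$, apply Lemma 4 to any vectors. Suppose that the basis $(q_i)$ and the function $\Phi_k$ have been constructed at time $k\ge1$. Let $u_i$ attain the minimum in (5) for $c=q_i$, and define the gain by

$$K_k^Tq_i=u_i\qquad(1\le i\le N).$$

Apply Lemma 4 at time $k-1$ to the vectors $z_i=M_k^T(q_i-H_k^Tu_i)$, and continue down to time zero.

We claim that $B_k\le\Phi_k$. At $k=0$ this follows from subadditivity and $W_i\ge1$. If it holds at $k-1$, then (5) and Lemma 4 give

$$B_k(q_i)\le\gamma_k(q_i,u_i)+W_iB_{k-1}^*(z_i)\le W_iB_k^*(q_i).$$

Subadditivity now yields $B_k\le\Phi_k\le9^NB_k^*$. ∎

### 5.2 Failure of convergent gains

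*Proof of Theorem 4(b).* Consider the tracking of a position and a velocity, with

$$M=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad G=\begin{pmatrix}0\\\varepsilon\end{pmatrix},\qquad H=(1\ \ 0),\qquad G'=1.$$

Take $c=(0,1)$ and $\varepsilon^\mu=T^{-1-\mu}$, where $T$ is a large integer.

Let $u_t$ be the observation weight at lag $t$. Iterating (4) produces directions $(s_t,v_t)$ with

$$(s_0,v_0)=(0,1),\qquad s_{t+1}=s_t-u_t,\qquad v_{t+1}=v_t+s_{t+1}.$$

The scale factor is $\sum_{t<k}(|u_t|^\mu+\varepsilon^\mu|v_t|^\mu)$. The difference quotient with $u_0=1/T$, $u_T=-1/T$ and all other weights zero gives $B_k^*(c)\le3T^{-\mu}$.

Suppose that a convergent gain sequence satisfies $B_k(c)\le AB_k^*(c)$ for infinitely many $k$. By Fatou's lemma, the sequences generated by the limiting gain satisfy

$$\|u\|_\mu^\mu\le3AT^{-\mu},\qquad \|v\|_\mu^\mu\le3AT. \tag{14}$$

Because this gain is constant, the left shifts of $u$ span a subspace of $\ell_\mu$ of dimension at most two. Choose in it a basis of unit vectors $f_i$ with maximal absolute determinant. By Cramer's rule, the coordinates of any $f$ in this subspace are at most $\|f\|_\mu$ in absolute value. Hence

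$$|f(s)|^\mu\le\|f\|_\mu^\mu\sum_i|f_i(s)|^\mu .$$

Apply this at $s=0,\dots,t$ to the shift of $u$ by $t-s$, and sum over $s$. We obtain

$$|u_t|^\mu\le\frac{2\|u\|_\mu^\mu}{t+1}.$$

Since $v_t\to0$, also $s_t\to0$, and so $s_t=\sum_{j\ge t}u_j$. Therefore

$$|s_t|\le\|u\|_\mu^\mu\,\sup_{j\ge t}|u_j|^{1-\mu}\le\Big(\frac2{t+1}\Big)^{(1-\mu)/\mu}\frac{(3A)^{1/\mu}}T .$$

As $\mu<1$, summation shows that $\max_{t\le4AT}|v_t-1|\to0$ when $T\to\infty$, uniformly over the gains satisfying (14). Thus $\|v\|_\mu^\mu\ge(4A-o(1))T$. For large $T$ this contradicts (14). ∎

## 6. Conclusion

For a model known in advance, the losses caused by recursive assimilation of power-law noise need not accumulate with time. When $1<\mu<\infty$, their worst-case order is exactly $N^{|1-\mu/2|}$, and the Gaussian Riccati recursion attains it after a change of variances. No other rule for choosing gains improves this order, although it may do better on a particular system. For regular stationary systems, convergent gains suffice when $\mu>1$ and can be arbitrarily poor when $\mu<1$.

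Three questions are left open. We have not given an efficient algorithm for the variances in Theorems 1 and 2(a). We do not know whether the bound of Theorem 1 can be attained without knowledge of the future system matrices. Finally, we have not determined the optimal dependence on $N$ for $\mu\le1$.

## Appendix A. Proof of Lemma 1

Put $g=\operatorname{tr}X^TX$.

**Step 1: an exceptional subspace.** For each $\lambda>0$, there is a subspace $Z_\lambda$ of dimension at most $g/\lambda$ such that

$$\|XR_kf\|_2^2\le\lambda\|f\|_2^2\qquad\text{for all }k\text{ and all }f\perp Z_\lambda . \tag{15}$$

The argument is a finite-dimensional form of Cuculescu's stopping construction for noncommutative martingales [17]. See also Junge [18] for the associated maximal inequality.

Visit the ranges of $R_n,R_{n-1},\dots,R_0$ in this increasing order. In each range, keep selecting unit vectors $z$ that are orthogonal to all earlier selections and satisfy $\|Xz\|_2^2>\lambda$, until none remains. The selected vectors are orthonormal, so there are at most $g/\lambda$ of them. Let $Z_\lambda$ be their span.

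Every vector $z$ selected up to the end of the visit to $R_k$ lies in the range of $R_k$. If $f\perp Z_\lambda$, then $R_kf\cdot z=f\cdot z=0$ for all these vectors. The stopping rule gives (15).

**Step 2: a single projection.** Let $Q$ be an orthogonal projection with diagonal $q_j=Q_{jj}$. The map $\phi\mapsto Q(\sqrt q\,\phi)$ has norm at most one from $L_2(q)$ to $\ell_2$. It also has norm at most one from $L_1(q)$ to $\ell_2$, because column $j$ of $Q$ has length $\sqrt{q_j}$. The Riesz–Thorin theorem [19] gives

$$\|Qf\|_2\le\|f\|_{p,q}. \tag{16}$$

Coordinates with $q_j=0$ contribute to neither side.

**Step 3: summation.** For each integer $a\ge0$, let $Q_a$ project onto $Z_1+Z_{1/2}+\dots+Z_{2^{-a}}$. Then $\operatorname{tr}Q_a\le2^{a+1}g$, and $Q_0=0$ because $\|X\|\le1$. Define

$$w_j=\sum_{a\ge0}\frac{(Q_{a+1})_{jj}}{2^{a+2}(a+1)(a+2)} .$$

These weights have total mass at most $g$.

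Decompose $f$ into the vectors $(Q_{a+1}-Q_a)f$ and a remainder orthogonal to every $Z_{2^{-a}}$. By (15), each $XR_k$ annihilates the remainder. The vector with index $a$ is orthogonal to $Z_{2^{-a}}$. Using (15) and then (16),

$$\|XR_kf\|_2\le\sum_{a\ge0}2^{-a/2}\|Q_{a+1}f\|_2\le\|f\|_{p,w}\sum_{a\ge0}2^{-a/2}\big[2^{a+2}(a+1)(a+2)\big]^\delta .$$

The series converges because $\delta<1/2$. ∎

## Appendix B. Proof of Lemma 2

The operator $\widetilde P\phi=\nu^{-1/2}P(\nu^{1/2}\phi)$ is a self-adjoint contraction on $L_2(\nu)$. If $\|\phi\|_{L_p(\nu)}=1$, the hypothesis and Chebyshev's inequality give

$$\nu\{|\widetilde P\phi|>\lambda\}\le\tau+\lambda^{-2}A^2\tau^{-2\delta}.$$

For $\tau=(A/\lambda)^p$, the right side equals $2(A/\lambda)^p$. Thus $\widetilde P$ has weak type $(p,p)$, with constant $2^{1/p}A$.

The Marcinkiewicz theorem [19, Theorem 1.3.2] states that a linear operator with weak $(p,p)$ constant $A_0$ and weak $(2,2)$ constant $A_1$ has, for $p<r<2$, an $L_r$ norm at most

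$$C_{p,r}\,A_0^{\vartheta}A_1^{1-\vartheta},\qquad \vartheta=\frac{1/r-1/2}{\delta}.$$

Apply it with $r=\min(\mu,\mu')$ and $A_1=1$. By self-adjointness, the norms on $L_\mu(\nu)$ and $L_{\mu'}(\nu)$ are equal. This proves the lemma. ∎

## References

[1] D. Sornette and K. Ide, The Kalman–Lévy filter, *Physica D* **151** (2001), 142–174.

[2] B. W. Stuck, Minimum error dispersion linear filtering of scalar symmetric stable processes, *IEEE Trans. Automat. Control* **23** (1978).

[3] D. B. H. Cline and P. J. Brockwell, Linear prediction of ARMA processes with infinite variance, *Stochastic Process. Appl.* **19** (1985).

[4] A. Le Breton and M. Musiela, A generalization of the Kalman filter to models with infinite variance, *Stochastic Process. Appl.* **47** (1993), 75–94.

[5] M. Rutkowski, Optimal linear filtering and smoothing for a discrete-time stable linear model, *J. Multivariate Anal.* **50** (1994).

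[6] R. Chouity, C. Hannoun, J. Fahs and I. Abou-Faycal, On linear estimators for some stable vectors, arXiv:2601.09554 (2026).

[7] D. Applebaum and S. Blackwood, The Kalman–Bucy filter for integrable Lévy processes with infinite second moment, arXiv:1306.5103 (2013).

[8] D. R. Lewis, Finite dimensional subspaces of $L_p$, *Studia Math.* **63** (1978).

[9] A. Sobczyk, Projections in Minkowski and Banach spaces, *Duke Math. J.* **8** (1941).

[10] D. P. Woodruff and T. Yasuda, Online Lewis weight sampling, *Proc. ACM–SIAM Symposium on Discrete Algorithms* (2023).

[11] S. Boyd and J. Doyle, Comparison of peak and RMS gains for discrete-time systems, *Systems Control Lett.* **9** (1987).

[12] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley (1971), Section VIII.8.

[13] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*, Prentice-Hall (1979).

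[14] S. Kakutani, A generalization of Brouwer's fixed point theorem, *Duke Math. J.* **8** (1941).

[15] W. Rudin, Some theorems on Fourier coefficients, *Proc. Amer. Math. Soc.* **10** (1959).

[16] L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira, Sub-Gaussian mean estimators, *Ann. Statist.* **44** (2016).

[17] I. Cuculescu, Martingales on von Neumann algebras, *J. Multivariate Anal.* **1** (1971).

[18] M. Junge, Doob's inequality for non-commutative martingales, *J. Reine Angew. Math.* **549** (2002).

[19] L. Grafakos, *Classical Fourier Analysis*, 3rd ed., Springer (2014).
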